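# The Value of Prediction in Quantum State Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver for a symmetric constellation of $M$ quantum states can be designed by predicting the spectrum of the Gram matrix and then optimizing a vector of measurement phases. The usual alternative skips the prediction and uses the pretty good measurement (PGM). Reported gains from prediction are modest, and we ask how large they can be. For every large $M$, we construct a random cyclic constellation from which every fixed choice of phases, the PGM included, extracts at most $1+o(1)$ bits on average, while tuned phases extract $(\frac12-o(1))\log_2M$ bits. The separation from the PGM survives robust optimization over large uncertainty sets. We then show that the PGM loses at most a factor of order $\sqrt M/\log M$, an order attained for infinitely many $M$. The best design that makes no prediction loses a factor $\Theta(\log M)$, and uniformly random phases achieve this order. Finally, the constant $\frac12$ is optimal for the cutoff rate of tight constellations, but it can be exceeded with noncyclic symmetry and general measurements. In particular, the Shannon entropy analogue of the Barnum–Knill theorem is false for pure states.

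## 1 Introduction

In predict-then-optimize, an unknown parameter of a design problem is estimated by an upstream model, and the design is optimized against the estimate. Patel and Tewari [1] developed a robust version of this pipeline over function spaces and applied it to quantum receivers. Their parameter is the spectrum $g$ of the Gram matrix of $M$ received states. Their decision is a phase vector $\phi$, and their objective is the mutual information $I(\phi,g)$. The baseline $\phi=0$ is the PGM, which requires no prediction of $g$. For $M\in\{3,4\}$, they report improvements over it of less than 20%.

Their guarantees bound the cost of predicting $g$ *imperfectly*. We study the complementary question: what is the cost of not predicting $g$ at all?

There are reasons to expect it to be small. On these constellations, the PGM minimizes the error probability [2] and maximizes the collision probability over all phase vectors. For arbitrary ensembles, the negative logarithm of its success probability is within a factor of two of optimal [3]. We find that mutual information behaves very differently. Our contributions are:

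- Showing that prediction can be worth half of all transmitted bits, on cyclic constellations where every fixed phase vector obtains about one bit (Theorem 3.1), and that the gain over the PGM is robust (Corollary 3.2).
- Determining the order of the worst-case multiplicative loss of the PGM (Theorem 3.3) and of the best design that ignores $g$ (Theorem 3.4).
- Identifying a square-root barrier behind the constant $\frac12$ (Proposition 3.5) and constructing constellations that break it (Theorem 3.6).

## 2 Background

We review the receiver design problem and the benchmarks used below. Logarithms are natural, and all messages are equally likely.

### 2.1 Symmetric Constellations

Let $\Gamma$ be a finite abelian group of order $M$, identified with its dual through a pairing $\langle k,s\rangle$. The setting of [1,4] is $\Gamma=\mathbb Z_M$ with $\langle k,s\rangle=e^{2\pi iks/M}$. A *spectrum* is a function $g:\Gamma\to[0,\infty)$ with average $1$. Up to a unitary, a geometrically uniform constellation and its phase receivers are

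$$
\psi_k=\frac1{\sqrt M}\sum_s\sqrt{g_s}\,\langle k,s\rangle\,\mathbf b_s,
\qquad
\mu_j=\frac1{\sqrt M}\sum_se^{i\phi_s}\langle j,s\rangle\,\mathbf b_s,
$$

where $(\mathbf b_s)$ is orthonormal. The $g_s$ are the Gram eigenvalues, indexed by frequency. The states are linearly independent exactly when $g>0$. We call $g$ *tight* if it is constant on its support, in which case the states form a tight frame for their span.

Message $k$ produces outcome $j$ with probability $|\mu_j^\dagger\psi_k|^2$. We write $I(\phi,g)$ for the resulting mutual information and $I^*(g):=\max_\phi I(\phi,g)$. The PGM obtains $I(0,g)$.

### 2.2 Accessible Information and Cutoff Rate

The *accessible information* $I_{\rm acc}(g)\ge I^*(g)$ is the largest mutual information over all quantum measurements. A measurement with outcome probabilities $\mathcal P(y\mid k)$ has *cutoff rate*

$$
R_0:=-\log\sum_y\Big(\frac1M\sum_k\sqrt{\mathcal P(y\mid k)}\Big)^2,
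$$

which is a lower bound on its mutual information.

## 3 Method

We first express the objective as a Fourier entropy. We then treat additive suboptimality, multiplicative suboptimality and the square-root barrier. Full proofs are deferred to the appendices.

### 3.1 Notation

For $f:\Gamma\to\mathbb C$, the norms $\|f\|_1$ and $\|f\|_2$ use the uniform probability measure. Set

$$
\widehat f(j):=\frac1M\sum_sf(s)\overline{\langle j,s\rangle},
\qquad
\|f\|_A:=\sum_j|\widehat f(j)|.
$$

The norm $\|\cdot\|_A$ is submultiplicative. For $\|f\|_2=1$, let $\mathcal I(f):=\log M-H(|\widehat f|^2)$, where $H$ is Shannon entropy. Since $\mu_j^\dagger\psi_k=\widehat f(j-k)$ for $f=e^{-i\phi}\sqrt g$,

$$
I(\phi,g)=\mathcal I(e^{-i\phi}\sqrt g).
$$

Passing from a tuned receiver to the PGM therefore replaces $f$ by $|f|$. Monotonicity of Rényi entropies gives

$$
\log M-2\log\|f\|_A\ \le\ \mathcal I(f)\ \le\ \log\Big(M\sum_j|\widehat f(j)|^4\Big). \tag{1}
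$$

The left side is the cutoff rate of the phase receiver, denoted $R_0(\phi,g)$. The right side can be computed from

$$
M\sum_j|\widehat f(j)|^4=\frac1{M^2}\sum_{s_1+s_2=s_3+s_4}f(s_1)f(s_2)\overline{f(s_3)f(s_4)}. \tag{2}
$$

Finally, let $\Phi(t):=t\log t-t+1\ge0$.

### 3.2 Suboptimality of Fixed Receivers

Our first result supplies a single distribution of spectra that defeats every fixed design.

**Theorem 3.1.** *For every sufficiently large $M$, there is a probability distribution $\nu_M$ on tight spectra over $\mathbb Z_M$ with the following properties.*

*(a) For every $g$ in its support, some $\phi\in\{0,\pi\}^M$ satisfies*
$$
I(\phi,g)\ge R_0(\phi,g)\ge\tfrac12\log M-O\big(\sqrt{\log M\log\log M}\big).
$$

*(b) As $M\to\infty$,*
$$
\sup_\phi\ \mathbb E_{g\sim\nu_M}I(\phi,g)\le\log2+o(1).
$$

Since $I^*\le\log M$, the minimax additive suboptimality of choosing $\phi$ without knowledge of $g$ is $\Theta(\log M)$, even if randomization is allowed.

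Intuitively, the construction uses a function $\sigma$ on symmetric $2\times2$ matrices over $\mathbb F_p$ whose frequencies all have rank one, while nearly all the Fourier mass of $|\sigma|$ has rank two. We compose $\sigma$ with a quadratic map. Each frequency then becomes a quadratic phase whose Fourier entropy is proportional to its rank, so taking the absolute value doubles the entropy. A random encoding of base-$p$ digits carries this to $\mathbb Z_M$. The proof is in Appendix B.

### 3.3 Robust Receiver Design

The robust formulation of [1] optimizes the worst case over a Euclidean ball around a predicted spectrum. The separation persists for balls of nearly square-root radius.

**Corollary 3.2.** *For every large $M$, there is a spectrum $g^\circ>0$ over $\mathbb Z_M$ such that the set $\mathcal C$ of spectra within Euclidean distance $\sqrt M/\log^3M$ of $g^\circ$ satisfies*
$$
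\max_{g\in\mathcal C}I(0,g)\le\log2+o(1),
\qquad
\max_\phi\min_{g\in\mathcal C}I(\phi,g)\ge(\tfrac12-o(1))\log M.
$$

### 3.4 Multiplicative Suboptimality

The largest *relative* loss of the PGM is far greater than in Theorem 3.1.

**Theorem 3.3.** *For every $\Gamma$ and every spectrum $g$,*
$$
I^*(g)\le\frac{M}{\Phi(1+\sqrt M)}\,I(0,g)=(2+o(1))\frac{\sqrt M}{\log M}\,I(0,g).
$$
*Conversely, if $M=q^2+q+1$ for a prime power $q$, some spectrum over $\mathbb Z_M$ satisfies*
$$
\frac{I^*(g)}{I(0,g)}\ge\big(2(1-\gamma)-o(1)\big)\frac{\sqrt M}{\log M},
$$
*where $\gamma$ is Euler's constant.*

A receiver unable to predict $g$ can therefore improve its worst case greatly by abandoning the PGM, as the next result shows.

**Theorem 3.4.** *Let $M\ge4$, let $P:=\sum_s(g_s/M)^2$, and let the phases $\phi_s$ be independent and uniform. Then*
$$
\tfrac3{10}(1-P)\le\mathbb E_\phi I(\phi,g)\le I_{\rm acc}(g)\le8(1-P)\log M.
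$$
*Thus random phases lose a factor of at most $27\log M$, even against arbitrary measurements. Conversely, for every distribution of $\phi$, some spectrum over $\mathbb Z_M$ with $I^*(g)>0$ satisfies*
$$
I^*(g)\ge(\tfrac12-o(1))\log_2M\cdot\mathbb E_\phi I(\phi,g).
$$

Both theorems are proved in Appendix C.

### 3.5 The Square-Root Barrier

For a tight spectrum, $\sqrt g$ is proportional to $g$, and squaring a function at most squares its $A$-norm. This explains the constant in Theorem 3.1.

**Proposition 3.5.** *If $g$ is tight with support size $D$, the cutoff rate of every measurement satisfies*
$$
2R_0\le I(0,g)+\log D.
$$
*Consequently, over tight spectra on $\mathbb Z_M$,*
$$
\max_{g,\phi}\big(R_0(\phi,g)-I(0,g)\big)=(\tfrac12+o(1))\log M.
$$

Together with the Barnum–Knill theorem, this suggests that the PGM should at most double the conditional entropy of the message:

$$
\log M-I(0,g)\ \overset{?}{\le}\ 2\big(\log M-I_{\rm acc}(g)\big)+o(\log M). \tag{3}
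$$

This inequality is false.

**Theorem 3.6.** *There are a prime $\ell$ and a constant $c>0$ such that, for every large $r$, some spectrum over $\Gamma=\mathbb F_\ell^r$ satisfies*
$$
I(0,g)\le\log2+o(1),
\qquad
I_{\rm acc}(g)\ge(\tfrac12+c)\log M.
$$
*In fact, a single measurement confines the message, with certainty, to a list of at most $M^{1/2-c}$ candidates.*

Here $g$ is a mixture of indicators of affine subspaces. Where two subspaces meet, taking the square root creates a small correction with a very diffuse Fourier transform. Its entropy slightly exceeds the entropy lost through the overlap. Tensor powers amplify the excess, and a random superposition flattens the output of the PGM. Both results are proved in Appendix D.

## 4 Related Work

### 4.1 Information Extracted by the PGM

The phase parametrization comes from Notarnicola et al. [4], who optimized it numerically for four coherent states. It has long been known that the PGM need not maximize information. Examples include the trine [5] and quantum pyramids [6,7]. Tensor powers of the trine give an additive gap of about $0.16\log M$ over $\mathbb Z_3^n$, but the PGM there retains more than half of the information.

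The closest quantitative work we know is that of Dall'Arno, Buscemi and Ozawa [8]. For symmetric informationally complete ensembles, they showed that the PGM does worse than the uniformly random measurement of [9]. Their formulas give a ratio of order $\sqrt M/\log M$, with the accessible information below one bit. The example in Theorem 3.3 is a cyclic analogue of theirs, and the new part of that theorem is the matching upper bound. The use of random measurements in Theorem 3.4 follows the idea of [9].

For unrestricted ensembles and measurements, a gap approaching $\frac12\log M$ can also be read off from the Steiner frames of [10], although we have not seen this recorded. A Steiner system with $v$ points and block size $k$ gives $M\asymp v^2/k$ states. The standard basis extracts $\log(v/k)$, and the PGM extracts at most $k^{-1}\log M$. Theorem 3.1 reaches this gap within the cyclic, phase-only model and against every fixed design. Theorem 3.6 exceeds it.

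### 4.2 Fourier Majorants and Square Roots

Comparing $\mathcal I(f)$ with $\mathcal I(|f|)$ is an entropy form of the Hardy–Littlewood majorant problem. Green and Ruzsa [11] and Mockenhaupt and Schlag [12] obtained small power losses in its $L^p$ form using digit products. Our upper bound in Theorem 3.3 adapts the fourth-moment argument of [11, Proposition 5], which is credited there to Mockenhaupt. The Fourier transform of the finite-field cone is classical (see [13]), and the self-duality of $\sigma$ is a basic case of a phenomenon studied by Lusztig [14]. The overlap effect in Theorem 3.6 was suggested by the counterexample of Hayden, Lemm and Sorce [15] to monotonicity of reflected entropy.

## 5 Examples

If noncyclic symmetry is allowed, the construction behind Theorem 3.1 needs no randomness and can be evaluated exactly. For an odd prime $p$ and $L\ge0$, Appendix E gives a tight spectrum over $\mathbb F_p^{2L+3}$ and phases $\phi\in\{0,\pi\}^M$ with

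$$
\begin{aligned}
I(\phi,g)&=\log\frac{p^{L+3}}{p^2-1},\\
I(0,g)&=\frac{p^2-1}{p^3}\log\big((p^2-1)p^{2L}\big)+\frac1{p^3}\log\frac{p^L}{p^2-1}+\frac{p-1}{p^2}\log\frac{p+1}{p-1}.
\end{aligned} \tag{4}
$$

The table evaluates these expressions in bits. Its first row is three copies of the trine.

| $p$ | $L$ | $\log_2M$ | PGM | Tuned phases |
|---|---|---|---|---|
| 3 | 0 | 4.75 | 1.00 | 1.75 |
| 11 | 0 | 10.38 | 0.64 | 3.47 |
| 101 | 0 | 19.97 | 0.13 | 6.66 |
| 101 | 3 | 59.92 | 0.53 | 26.63 |
| 1009 | 10 | 229.51 | 0.22 | 109.77 |

With $L=\lfloor\sqrt p\rfloor$, the information of the PGM tends to zero, while tuned phases obtain $(\frac12-o(1))\log M$.

## 6 Discussion

We have determined the worst-case order of the value of predicting the Gram spectrum, both additively and multiplicatively. The leading constant in the additive problem remains open. For cyclic constellations, we prove only that $\max_g(I^*(g)-I(0,g))$ lies between $(\frac12-o(1))\log M$ and $\log M$. Theorem 3.6 improves on $\frac12$ by a very small constant, and it uses both noncyclic symmetry and general measurements. We do not know whether the PGM can lose $(1-o(1))\log M$ on pure states. Our spectra are also adversarial, and it would be useful to know how much of the separation occurs for physical modulation formats.

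## Appendix A: Preliminary Lemmas

**Lemma A.1.** *If $\|f\|_2=\|f'\|_2=1$, then $|\mathcal I(f)-\mathcal I(f')|\le\omega(\|f-f'\|_2)$, where $\omega(x):=x\log M+2\sqrt x$.*

*Proof.* By Cauchy–Schwarz and Parseval, the total variation distance $x$ between $|\widehat f|^2$ and $|\widehat{f'}|^2$ is at most $\|f-f'\|_2$. Fano's inequality, applied to an optimal coupling, bounds the entropy difference by $x\log M+h(x)$. The binary entropy satisfies $h(x)\le2\sqrt x$. ∎

**Lemma A.2.** *Let $f,u$ be random functions on $\Gamma$ with $\|f\|_2=1$. Suppose that, as $M\to\infty$,*
$$
\varepsilon^2:=\mathbb E\|f-u\|_2^2=o(\log^{-2}M),
\qquad
M\,\mathbb E\sum_j|\widehat u(j)|^4\le2+o(1).
$$
*Then $\mathbb E\,\mathcal I(f)\le\log2+o(1)$.*

*Proof.* The event $\mathcal E:=\{\|f-u\|_2\le\sqrt\varepsilon\}$ has probability at least $1-\varepsilon$. Its complement contributes at most $\varepsilon\log M=o(1)$ to the expectation.

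On $\mathcal E$, we have $\|u\|_2\ge1-\sqrt\varepsilon$, and $u/\|u\|_2$ is within $2\|f-u\|_2$ of $f$. Lemma A.1, inequality (1) and $\log x\le\log2-1+x/2$ give

$$
\mathcal I(f)\le\log2-1+\frac{M\sum_j|\widehat u(j)|^4}{2(1-\sqrt\varepsilon)^4}+\omega(2\|f-u\|_2).
$$

Integrate over $\mathcal E$. By concavity, the last term contributes at most $\omega(2\varepsilon)=o(1)$. ∎

The next lemma is a form of the standard symmetrization of measurements [16,17]. A *decomposition* of $g$ is an identity $g=\sum_yw_y|f_y|^2$ with $w_y>0$ and $\|f_y\|_2=1$.

**Lemma A.3.** *For every rank-one measurement, there is a decomposition of $g$ such that its information and cutoff rate are*
$$
\sum_yw_y\,\mathcal I(f_y)
\qquad\text{and}\qquad
\log M-\log\sum_yw_y\|f_y\|_A^2.
$$
*Conversely, every decomposition is realized by a measurement whose posterior distributions are reflected translates of the $|\widehat f_y|^2$.*

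*Proof.* Given $\sum_ym_ym_y^\dagger=\mathrm{Id}$, define $\sqrt{w_y}f_y(s):=\overline{m_{y,s}}\sqrt{g_s}$, discarding zero functions. This is a decomposition. The joint probability of $(k,y)$ is $w_y|\widehat f_y(-k)|^2$, which gives both formulas.

Conversely, the vectors
$$
m_{y,j}:=\sum_{s:\,g_s>0}\sqrt{\frac{w_y}{Mg_s}}\ \overline{f_y(s)}\,\langle j,s\rangle\,\mathbf b_s
$$
resolve the identity on the span of the states. Given $k$, outcome $(y,j)$ has probability $w_y|\widehat f_y(j-k)|^2$. ∎

Refining a measurement into rank-one elements decreases neither quantity, so upper bounds need only be proved for decompositions.

## Appendix B: Fixed Receiver Suboptimality Proofs

Write $\mathrm e(x):=e^{2\pi ix}$ and $\mathrm e_p(x):=\mathrm e(x/p)$. For an odd prime $p$, we use the standard Gauss sum fact that the average of $\mathrm e_p(Q)$ has modulus $p^{-r/2}$ when $Q$ is a quadratic form of rank $r$ over $\mathbb F_p$.

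### B.1 The Cone

Let $\mathcal S$ be the space of symmetric $2\times2$ matrices over $\mathbb F_p$, with pairing $\mathrm e_p(\operatorname{tr}\xi X)$. Fix representatives $v$ of the $p+1$ lines in $\mathbb F_p^2$. Each of the $p^2-1$ rank-one matrices is uniquely $tvv^\top$ with $t\ne0$. With $\chi$ the quadratic character, define

$$
\sigma(X):=\frac1p\sum_v\chi(v^\top Xv),
\qquad
\rho(X):=\mathbf 1[\det X=0]-\frac1p.
$$

**Lemma B.1.** *The function $|\sigma|$ is the indicator of the rank-one matrices, and*
$$
|\widehat\sigma(\xi)|=p^{-3/2}\,\mathbf 1[\operatorname{rank}\xi=1],
\qquad
|\widehat\rho(\xi)|=p^{-2}\,\mathbf 1[\operatorname{rank}\xi=2].
$$

*Proof.* Clearly $\sigma(0)=0$ and $\sigma(tww^\top)=\chi(t)$ for $w\ne0$. If $X$ is invertible, the projective conic $z^2=v^\top Xv$ is smooth and so has $p+1$ points. It also has $\sum_v(1+\chi(v^\top Xv))$ points, whence $\sigma(X)=0$.

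The Gauss expansion $\chi(y)=G^{-1}\sum_{t\ne0}\chi(t)\mathrm e_p(ty)$, with $|G|=\sqrt p$, gives the claim for $\widehat\sigma$.

Let $z(\xi)$ count the representatives $v$ with $v^\top\xi v=0$. Summing over the matrices $tvv^\top$ gives

$$
\widehat{|\sigma|}(\xi)=p^{-3}\big(pz(\xi)-p-1\big). \tag{5}
$$

Adding the zero matrix gives $\widehat\rho(\xi)=p^{-2}(z(\xi)-1)$ for $\xi\neq0$, and $\widehat\rho(0)=0$. Finally, $z(\xi)=1$ in rank one and $z(\xi)\in\{0,2\}$ in rank two. ∎

### B.2 The Random Spectrum

By Bertrand's postulate, choose an odd prime with $\log p=\sqrt{\log M\log\log M}+O(1)$. Put $n:=\lceil\log M/\log p\rceil$ and $L:=\lceil n/2\rceil$. Then $p^{2L}\ge M$, and $L\ge6$ for large $M$.

Identify $\mathbb Z_M$ with $\{0,\dots,M-1\}$. Let $d(s)\in\mathbb F_p^{n+1}$ consist of a leading $1$ followed by the $n$ base-$p$ digits of $s$. Choose a linear map $\Theta:\mathbb F_p^{n+1}\to\mathcal S$ and matrices $A_1,\dots,A_L\in\mathbb F_p^{2\times(n+1)}$ independently and uniformly. Define

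$$
X_s:=\Theta(d(s))+\sum_{l=1}^L(A_ld(s))(A_ld(s))^\top,
\qquad
T:=\{s:\operatorname{rank}X_s=1\}.
$$

Any two distinct vectors $d(s)$ are linearly independent, so the $X_s$ are uniform and pairwise independent. With $\delta:=(p^2-1)/p^3$, the size $|T|$ has mean $\delta M$ and variance at most $\delta M$. Hence $\mathcal E_0:=\{|T|\ge\delta M/2\}$ has probability $1-o(1)$.

Let $\nu_M$ be the law of $g:=(M/|T|)\mathbf 1_T$ conditional on $\mathcal E_0$.

### B.3 Proof of Theorem 3.1(a)

**Lemma B.2.** *For every linear form $\lambda$ on $\mathbb F_p^{n+1}$, the function $s\mapsto\mathrm e_p(\lambda(d(s)))$ on $\mathbb Z_M$ has $A$-norm at most $\Lambda:=(3+\log M)^{2n}$.*

*Proof.* For real $\beta$, regard $\mathrm e(\beta s)$, $0\le s<m$, as a function on $\mathbb Z_m$. Its $k$th coefficient has modulus at most $\min\{1,(2m\operatorname{dist}(\beta-k/m,\mathbb Z))^{-1}\}$. Its $A$-norm is therefore at most $3+\log m$.

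Up to a unimodular constant, the function in the lemma is a product of $n$ factors
$$
\mathrm e(\alpha\lfloor s/m\rfloor)=\mathrm e(\alpha s/m)\,\mathrm e\big(-\alpha(s\bmod m)/m\big),
\qquad m=p^i\le M.
$$
Expand the last factor in characters of $\mathbb Z_m$. This gives a combination of functions $\mathrm e(\beta s)$ with coefficients of total modulus at most $3+\log M$. Each such function has $A$-norm at most $3+\log M$ on $\mathbb Z_M$. Submultiplicativity completes the proof. ∎

Set $f(s):=\sqrt{M/|T|}\,\sigma(X_s)$. By Lemma B.1, $f=e^{-i\phi}\sqrt g$ for some $\phi\in\{0,\pi\}^M$. Moreover, $\|\sigma\|_A\le\sqrt p$, and every frequency of $\sigma$ has the form $\xi=tvv^\top$. For such $\xi$,

$$
\operatorname{tr}(\xi X_s)=\lambda_0(d(s))+t\sum_{l=1}^L\lambda_l(d(s))^2
$$

with linear forms $\lambda_0,\dots,\lambda_L$. The function $y\mapsto\mathrm e_p(ty^2)$ has $A$-norm $\sqrt p$ on $\mathbb F_p$. Expanding each of the $L$ squares and applying Lemma B.2 gives, on $\mathcal E_0$,

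$$
\|f\|_A\le\sqrt{2/\delta}\cdot\sqrt p\cdot p^{L/2}\Lambda.
$$

Thus $2\log\|f\|_A\le\frac12\log M+O(\log p+n\log\log M)$, and (1) proves the claim. ∎

### B.4 Proof of Theorem 3.1(b)

Conditioning on $\mathcal E_0$ increases the expectation of a nonnegative variable by a factor of at most $1+o(1)$. We may therefore estimate moments without conditioning.

Let $\kappa:=(p-1)/p^2\ge1/(2p)$ and $Y_s:=\rho(X_s)/\sqrt\kappa$. The $Y_s$ are pairwise independent, with $\mathbb EY_s^2=1$ and $Y_s^2\le p$. For fixed $\phi$, we apply Lemma A.2 to $f=e^{-i\phi}\sqrt g$ and $u=e^{-i\phi}Y$.

*Approximation.* On $\mathcal E_0$,
$$
\|f-u\|_2\le\Big|1-\frac{|T|}{\kappa M}\Big|+\big\|\kappa^{-1/2}\mathbf 1_T-Y\big\|_2.
$$
Since $\delta/\kappa=1+1/p$, the first term has second moment $O(p^{-2}+p/M)$. Since $|\sigma|-\rho=1/p-\mathbf 1_{\{0\}}$, the second has second moment $O(1/p)$. Both are $o(\log^{-2}M)$.

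*Fourth moment.* By (2), it suffices to prove

$$
\sum_{s_1+s_2=s_3+s_4}\big|\mathbb E\,Y_{s_1}Y_{s_2}Y_{s_3}Y_{s_4}\big|\le(2+o(1))M^2. \tag{6}
$$

First consider quadruples with at most two distinct entries. There are three types:

- Both pairs consist of the same two distinct elements. These contribute at most $2M^2$.
- $s_1=s_2\ne s_3=s_4$. These contribute at most $M$.
- All entries are equal. These contribute at most $pM$.

For the remaining quadruples, write $d_i:=d(s_i)$ and expand each $\rho(X_{s_i})$ in frequencies $\xi_i$. By Lemma B.1, all four $\xi_i$ have rank two, and each term has a coefficient of modulus $p^{-8}\kappa^{-2}\le4p^{-6}$. Averaging over $\Theta$ kills the term unless

$$
\sum_i\xi_i\otimes d_i=0. \tag{7}
$$

Averaging over the $A_l$ then gives a factor of modulus $p^{-Lr/2}$, where $r$ is the rank of $W:=\sum_i\xi_i\otimes d_id_i^\top$. We distinguish cases by the dimension of the span of the $d_i$.

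*Dimension four.* No term satisfies (7).

*Dimension three.* There is a relation $\sum_i a_id_i=0$, unique up to scaling, and (7) forces $\xi_i=a_i\xi$. There are thus at most $p^3$ terms, and none unless all $a_i\ne0$. In that case $d_1,d_2,d_3$ are independent, so $Q:=\sum_ia_id_id_i^\top$ has rank at least two. Then $W=\xi\otimes Q$ has rank at least four. Each moment is at most $4p^{-3-2L}$, so the total over at most $M^3$ quadruples is at most $4M^2/p^3$.

*Dimension two.* Write $d_i=d+t_id'$, with $d,d'$ independent and at least three distinct $t_i$. Condition (7) reads $\sum_i\xi_i=\sum_it_i\xi_i=0$, which has $p^6$ solutions. For these,
$$
W=\Big(\sum_it_i^2\xi_i\Big)\otimes d'd'^\top.
$$
The matrix with rows $(1),(t_i),(t_i^2)$ has rank three, so $W=0$ for only $p^3$ solutions. Each moment is therefore at most $4p^{-6}(p^3+p^{6-L/2})\le8p^{-3}$.

There are at most $pM^2$ such quadruples. Indeed, $s_1\ne s_3$, the point $d_2$ lies on the line through $d_1$ and $d_3$, and $s_4$ is then determined. Their total is at most $8M^2/p^2$.

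Summing the cases proves (6). None of the estimates depends on $\phi$, so Lemma A.2 applies uniformly. ∎

### B.5 Proof of Corollary 3.2

Choose $g'$ in the support of $\nu_M$ with $I(0,g')\le\log2+o(1)$, and set $g^\circ:=(1-1/M)g'+1/M$. For $g\in\mathcal C$,
$$
\|\sqrt g-\sqrt{g'}\|_2^2\le\|g-g'\|_1\le\log^{-3}M+2/M.
$$
By Lemma A.1, $I(\phi,g)=I(\phi,g')+o(1)$ uniformly in $\phi$ and $g\in\mathcal C$. Apply this to $\phi=0$ and to the phases of Theorem 3.1(a). ∎

## Appendix C: Multiplicative Suboptimality Proofs

For $\|f\|_2=1$ and $t_j:=M|\widehat f(j)|^2$, we have $\mathcal I(f)=M^{-1}\sum_j\Phi(t_j)$. Taylor's formula gives

$$
\frac{\Phi(t)}{(t-1)^2}=\int_0^1\frac{1-x}{1+x(t-1)}\,dx. \tag{8}
$$

This ratio decreases in $t$. By Jensen's inequality for the density $2(1-x)$, it is at least $3/(2t+4)$.

### C.1 Proof of Theorem 3.3

Form the $t_j$ from $\sqrt g$. Since $\sqrt g\ge0$, their maximum is $B:=t_0\ge1$. By (1), (2) and the triangle inequality,

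$$
I^*(g)\le\log\Big(1+\frac1M\sum_j(t_j-1)^2\Big).
$$

If $B=1$, then all $t_j=1$ and $I^*(g)=0$. Otherwise, put $I_0:=I(0,g)$ and $w:=(B-1)^2/\Phi(B)$. The monotonicity in (8) gives $I^*(g)\le\log(1+wI_0)$. The term $j=0$ gives $I_0\ge\Phi(B)/M$. Using $\log(1+x)\le\min\{x,\sqrt x\}$, we obtain

$$
\frac{I^*(g)}{I_0}\le\min\left\{\frac{(B-1)^2}{\Phi(B)},\ \frac{\sqrt M(B-1)}{\Phi(B)}\right\}.
$$

The first expression increases in $B$ by (8). The second decreases because $\Phi$ is convex and $\Phi(1)=0$. They agree at $B=1+\sqrt M$, which proves the upper bound.

For the converse, Singer's theorem [18] provides $T\subset\mathbb Z_M$ of size $q+1$ such that every nonzero element is a difference of two elements of $T$ in exactly one way. For $g=(M/|T|)\mathbf 1_T$, this gives $t_0=q+1$ and $t_j=q/(q+1)<1$ otherwise. Hence

$$
0<I(0,g)\le\frac{(q+1)\log(q+1)}M=(1+o(1))\frac{\log M}{2\sqrt M}.
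$$

With independent uniform phases, each $t_j$ is instead distributed as $|\sum_{s\in T}e^{i\phi_s}|^2/|T|$. By the central limit theorem, this converges to a standard exponential variable. Its second moment is at most two, so $t_j\log t_j$ is uniformly integrable. Thus

$$
I^*(g)\ge\mathbb E_\phi I(\phi,g)\longrightarrow\int_0^\infty te^{-t}\log t\,dt=1-\gamma. \qquad ∎
$$

### C.2 Proof of Theorem 3.4

Under random phases, each $t_j$ has the law of $t:=|\sum_s\sqrt{g_s/M}\,e^{i\phi_s}|^2$. With $P_3:=\sum_s(g_s/M)^3\le P$, expansion gives
$$
\mathbb Et=1,\qquad\mathbb Et^2=2-P,\qquad\mathbb Et^3=6-9P+4P_3.
$$
Therefore $\mathbb E(t-1)^2=1-P$ and $\mathbb E[(t-1)^2(t+2)]\le5(1-P)$. By (8) and Cauchy–Schwarz,

$$
\mathbb E_\phi I(\phi,g)=\mathbb E\Phi(t)\ge\frac32\,\mathbb E\frac{(t-1)^2}{t+2}\ge\frac3{10}(1-P).
$$

For the upper bound, we claim that $\Phi(x^2)\le4(x-1)^2\log M$ for $0\le x\le\sqrt M$. If $x\le2$, then $\log x\le x-1$ gives $\Phi(x^2)\le(x-1)^2(2x+1)\le5(x-1)^2$. If $x\ge2$, then $\Phi(x^2)\le x^2\log M$. Both cases imply the claim, since $M\ge4$.

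For every unit $f$ and every $s$, we have $|f(s)|\le\min\{\|f\|_A,\sqrt M\}$. Hence

$$
\mathcal I(f)\le8\Big(1-\frac{\|f\|_A}{\sqrt M}\Big)\log M\le8\Big(1-\frac{|f(s)|^2}M\Big)\log M.
$$

By Lemma A.3, $I_{\rm acc}(g)\le8(1-g_s/M)\log M$. Averaging over $s$ with weights $g_s/M$ gives the stated bound.

Finally, average Theorem 3.1(b) over any distribution of $\phi$. Some $g$ in the support of $\nu_M$ then has $\mathbb E_\phi I(\phi,g)\le\log2+o(1)$, and Theorem 3.1(a) applies to that $g$. ∎

## Appendix D: Square-Root Barrier Proofs

### D.1 Proof of Proposition 3.5

Refine the measurement to rank one and take its decomposition from Lemma A.3. Then
$$
\|g\|_A\le\sum_yw_y\|f_y\|_A^2\le Me^{-R_0}.
$$
Tightness gives $\sqrt g=\sqrt{D/M}\,g$, so (1) yields $I(0,g)\ge2R_0-\log D$. In particular, $R_0-I(0,g)\le\frac12\log M$. Theorem 3.1 supplies the matching lower bound. ∎

### D.2 Proof of Theorem 3.6

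*Step 1: two lines.* On $\mathbb F_\ell^2$, define $g_0(x,y):=\frac\ell2(\mathbf 1[x=0]+\mathbf 1[y=0])$. With $a:=2-\sqrt2$,

$$
\sqrt{g_0}=\sqrt{\ell/2}\,\big(\mathbf 1[x=0]+\mathbf 1[y=0]-a\,\mathbf 1[x=y=0]\big).
$$

Its squared Fourier coefficients form the probability distribution
$$
\tau(\xi)=\frac{(k(\xi)-a/\ell)^2}{2\ell},
$$
where $k(\xi)$ is the number of zero coordinates of $\xi$. Let
$$
\eta:=H(\tau)-\log(2\ell)=-\sum_\xi\tau(\xi)\log\big((k(\xi)-a/\ell)^2\big).
$$
The terms with $k(\xi)=1$ are positive. Keeping only the others,

$$
\eta\ge-\frac{2\log4}\ell+\frac{a^2(\ell-1)^2}{\ell^3}\log\frac\ell a.
$$

This is positive for all large $\ell$, for example $\ell=10007$. Fix such an odd prime.

*Step 2: the spectrum.* For $M=\ell^r$, set
$$
n:=\Big\lceil\frac{\log M}{2\log\ell+\eta/3}\Big\rceil,
\qquad
m:=\lceil(\ell/2)^n\rceil,
\qquad
g_1:=g_0^{\otimes n}.
$$
For large $r$, we have $r\ge2n$. Choose independent affine maps $\alpha_i(s)=B_is+\theta_i$ from $\Gamma$ to $\mathbb F_\ell^{2n}$, with $B_i$ uniform among surjections and $\theta_i$ uniform and independent of $B_i$. Define the spectrum
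$$
g:=\frac1m\sum_{i=1}^mg_1\circ\alpha_i.
$$

It is a convex combination of functions $\ell^n\mathbf 1_C$, where $C$ is an affine subspace of codimension $n$. Each $\mathbf 1_C$ has exactly $\ell^n$ nonzero Fourier coefficients. By Lemma A.3, a measurement confines the message to $\ell^n$ candidates, so $I_{\rm acc}(g)\ge\log M-n\log\ell$. For large $r$, we have $\ell^n\le M^{1/2-c}$ for any fixed
$$
0<c<\frac12-\frac{\log\ell}{2\log\ell+\eta/3}.
$$
It remains to verify the hypotheses of Lemma A.2 for $f=\sqrt g$.

*Step 3: approximation.* Let $b:=\widehat{\sqrt{g_1}}$, so that $b^2=\tau^{\otimes n}$, and let $F:=m^{-1/2}\sum_i\sqrt{g_1}\circ\alpha_i$. Since $F\ge\sqrt g$ pointwise, $(F-\sqrt g)^2\le F^2-g$. For each $s$, the points $\alpha_i(s)$ are independent and uniform. Hence

$$
\mathbb E\|F-\sqrt g\|_2^2\le(m-1)b(0)^2\le\Big(1-\frac a{2\ell}\Big)^{2n}.
$$

Define
$$
\Omega:=\{\xi:b(\xi)^2\le(2\ell)^{-n}e^{-2\eta n/3}\}.
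$$
We have $0\notin\Omega$, because $\tau(0)>1/(2\ell)$. Under $\tau^{\otimes n}$, the variable $-\log b(\xi)^2$ is a sum of $n$ independent bounded variables, each with mean $\log(2\ell)+\eta$. By Hoeffding's inequality, $\tau^{\otimes n}(\Omega^c)$ decays exponentially in $n$.

Let $u_1$ have Fourier transform $b\mathbf 1_\Omega$, and put $u:=m^{-1/2}\sum_iu_1\circ\alpha_i$. Independence gives
$$
\mathbb E\|F-u\|_2^2=\tau^{\otimes n}(\Omega^c)+(m-1)b(0)^2.
$$
Thus $\mathbb E\|\sqrt g-u\|_2^2$ decays exponentially in $n$, and in particular is $o(\log^{-2}M)$.

*Step 4: fourth moment.* For fixed $j$, write $\widehat u(j)=m^{-1/2}\sum_iZ_i$, where the variables
$$
Z_i:=\sum_{\xi\in\Omega:\ B_i^\top\xi=j}b(\xi)\,\mathrm e_\ell(\xi\cdot\theta_i)
$$
are independent. Since $B_i^\top$ is injective, each sum has at most one term, and it is empty for $j=0$.

For nonzero $j$ and $\xi$, the event $B_i^\top\xi=j$ has probability $1/(M-1)$. Averaging over $\theta_i$, and using that $\ell$ is odd, we find

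$$
\mathbb EZ_i=\mathbb EZ_i^2=0,
\qquad
\mathbb E|Z_i|^2\le\frac1{M-1},
\qquad
\mathbb E|Z_i|^4\le\frac{\max_\Omega b^2}{M-1}.
$$

Expand the fourth power and sum over $j\ne0$. Since $M\le\ell^{2n}e^{\eta n/3}$,

$$
M\,\mathbb E\sum_j|\widehat u(j)|^4\le\frac{2M}{M-1}+\frac Mm\max_\Omega b^2\le\frac{2M}{M-1}+e^{-\eta n/3}.
$$

Lemma A.2 gives $\mathbb EI(0,g)\le\log2+o(1)$, so some realization has all the stated properties. ∎

## Appendix E: Explicit Mutual Information Expressions

On $\Gamma=\mathcal S\times(\mathbb F_p^2)^L$, with $\delta=(p^2-1)/p^3$, define

$$
f(X,x_1,\dots,x_L):=\delta^{-1/2}\,\sigma\Big(X+\sum_lx_lx_l^\top\Big),
\qquad g:=f^2.
$$

The Fourier transform of $x\mapsto\mathrm e_p(x^\top\xi x)$ on $\mathbb F_p^2$ has constant modulus on a support of size $p^{\operatorname{rank}\xi}$. For both $f$ and $|f|$, it follows that once the frequency $\xi$ of $X$ is given, the remaining frequencies are uniform on $p^{L\operatorname{rank}\xi}$ values.

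For $f$, Lemma B.1 shows that $\xi$ is uniform on the $p^2-1$ rank-one matrices. This gives the first formula in (4).

For $|f|$, use (5). Counting nonzero binary quadratic forms by their roots shows that $z(\xi)=2$ for $p(p^2-1)/2$ matrices and $z(\xi)=0$ for $p(p-1)^2/2$ matrices. The outcomes therefore fall into four classes:

| Class of $\xi$ | Total probability | Value of $t_j$ |
|---|---|---|
| Zero | $(p^2-1)/p^3$ | $(p^2-1)p^{2L}$ |
| Rank one | $1/p^3$ | $p^L/(p^2-1)$ |
| $z(\xi)=2$ | $(p-1)^2/(2p^2)$ | $(p-1)/(p+1)$ |
| $z(\xi)=0$ | $(p^2-1)/(2p^2)$ | $(p+1)/(p-1)$ |

Averaging $\log t_j$ with these probabilities gives the second formula in (4). ∎
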